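# The VRS-DEA Estimator under Constant Returns to Scale: Direct Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kneip, Simar and Wilson (2016, Theorem 3.1) state that, with $p$ inputs and $q$ outputs, the variable returns to scale DEA estimator converges at rate $n^{2/(p+q)}$ under constant returns to scale. They also give orders for its bias, variance and covariances at the sample points. The theorem is false as stated: the variance bound and the remainder in the bias expansion can fail even for uniform densities on bounded supports. This paper gives self-contained proofs of a corrected version. The rate is proved under the original assumptions, with a convention about the support when $p+q=2$. The covariance bound and the two-dimensional bias bound are proved when the support is also bounded. The other two claims are recovered under a condition that makes the range of inefficiency shrink linearly at the edge of the support, together with a curvature condition for the bias.

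Keywords: asymptotic, bias, convex hull, DEA, efficiency, returns to scale.

## 1 Introduction

Data envelopment analysis (DEA) estimates a production set by a convex hull of $n$ observed input-output vectors. Let $d=p+q$. Kneip et al. (1998) obtain the rate $n^{2/(d+1)}$ for the variable returns to scale (VRS) estimator. Park et al. (2010) obtain the rate $n^{2/d}$ for the estimator that imposes constant returns to scale (CRS). Theorem 3.1 of Kneip et al. (2016), hereafter KSW, states that the VRS estimator also has the faster rate when CRS holds, and describes its moments. All references to KSW are to the February 2015 manuscript.

The proof in KSW is the only one I know. It brackets the VRS estimator between CRS estimators and invokes their known rate. For the moments it appeals to extensions, not written out, of arguments in Kneip et al. (2008, 2015). The proofs below use no earlier result on DEA and construct no limiting distribution. They rest on three observations.

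1. The center of a box is in the convex hull of the data once each orthant of the box contains an observation. Under CRS a box of volume of order $t^{d/2}$ fits at depth $t$ behind the frontier. This gives the rate.
2. If adding an observation $w$ brings a point $a$ into the hull, then $(a+w)/2$ was outside the hull. With a form of Hilbert's inequality, this gives the covariance bound.
3. Near a frontier point, an affine map nearly turns a sample of size $n$ into one of size $n'$. Hence $n^{2/d}$ times the bias is a Cauchy sequence.

**The theorem cannot be proved at its stated strength.** A firm with an extreme output vector is rated efficient however much input it uses. Such firms can be numerous enough to violate the stated variance bound and bias remainder. I give counterexamples to these two claims and prove them under added assumptions. All of the moment bounds proved here assume a bounded support, without which the two-dimensional bias bound also fails.

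Several ingredients are borrowed. Placing a symmetric region around a point is a standard device for random polytopes; see Bárány and Larman (1988). Writing a leave-one-out error as a missed mass goes back to Efron (1965), and Reitzner (2003) applies the Efron–Stein inequality to convex hulls. Parabolic rescaling is used by Kneip et al. (2008) and Park et al. (2010). Besau et al. (2024) find the same exponent $2/d$ for random polytopes in a cylinder. The first two counterexamples exploit the abundance of extreme points in a disc, known from Rényi and Sulanke (1963).

Hilbert's inequality on convex sets, with a closely related kernel, is proved for balls by Bampouras and Perfekt (2026) and in general by Bampouras (2026). I claim no novelty for the version needed here, which is proved in a few lines by the contour argument of Fejér and Riesz (1921). Asmild et al. (2019) have also commented on KSW; I have not consulted the text of their comment.

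Section 2 sets out the model and Section 3 states the results. Section 4 concludes. Technical assumptions and proofs are in the Appendix.

## 2 A Statistical Model

Let $\Psi\subset\mathbb R^d_+$ be the set of feasible pairs $z=(x,y)$ of inputs $x\in\mathbb R^p_+$ and outputs $y\in\mathbb R^q_+$. Put $\mathcal C=\mathbb R^p_+\times(-\mathbb R^q_+)$.

**Assumption 2.1.** *$\Psi$ is closed and strongly disposable: $(\Psi+\mathcal C)\cap\mathbb R^d_+\subset\Psi$.*

**Assumption 2.2.** *Returns to scale are constant: $a\Psi\subset\Psi$ for all $a\ge0$.*

Input efficiency is $\theta(z)=\inf\{s>0\mid (sx,y)\in\Psi\}$. For $a>0$ it satisfies $\theta(az)=\theta(z)$ and $\theta(ax,y)=\theta(z)/a$. Write
$$z^*=(\theta(z)x,\,y),\qquad z_t=((1+t)x,\,y).$$

The observations $Z_i=(X_i,Y_i)$ are independent, with common density $f$ and support $\mathcal D$. The observed part of the frontier is $\mathcal D^*=\{z^*\mid z\in\mathcal D\}$. The VRS-DEA estimators are
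$$\widehat\Psi_n=\operatorname{conv}\{Z_1,\dots,Z_n\}+\mathcal C,\qquad \widehat\theta(z)=\inf\{s>0\mid (sx,y)\in\widehat\Psi_n\}.$$
The error at the $i$th observation is $\xi_i=\widehat\theta(Z_i)-\theta(Z_i)$.

The smoothness and support conditions of KSW are restated as Assumptions A.1–A.2 in the Appendix. Together with Assumptions 2.1–2.2 they are called the *basic assumptions*. They imply that $\mathcal D$ is convex when $d>2$. When $d=2$, I read their requirement $\mathcal D^*\subset\mathcal D$ as including the segment from each $z\in\mathcal D$ to $z^*$. Otherwise holes in the support could leave arbitrarily little mass near the frontier.

## 3 The VRS-DEA Estimator under Constant Returns to Scale

### 3.1 The claims

Theorem 3.1 of KSW asserts the following under the basic assumptions. For fixed $z$ in the interior of $\mathcal D$,
$$\widehat\theta(z)-\theta(z)=O_P(n^{-2/d}).\tag{3.1}$$
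If $d=2$, then
$$E\xi_1=O(n^{-1}\log n).\tag{3.2}$$
If $d>2$, then for some $0<D_1<\infty$,
$$E\xi_1=D_1n^{-2/d}+O\big(n^{-3/d}(\log n)^{1+3/d}\big),\tag{3.3}$$
$$\operatorname{VAR}(\xi_1)=O\big((n^{-1}\log n)^{3/d}\big),\tag{3.4}$$
$$|\operatorname{COV}(\xi_1,\xi_2)|=O\big((n^{-1}\log n)^{1+1/d}\big).\tag{3.5}$$

### 3.2 A corrected statement

The first theorem adds no condition on the shape of the support.

**Theorem 3.1.** *Let the basic assumptions hold.*

*(i) For each $z$ in the interior of $\mathcal D$ there is $c>0$ such that*
$$P\big(|\widehat\theta(z)-\theta(z)|>t\big)\le 2^d\exp(-cnt^{d/2}),\qquad 0<t\le c.$$
*In particular, (3.1) holds.*

*(ii) If $\mathcal D$ is bounded and $d=2$, then (3.2) holds.*

*(iii) If $\mathcal D$ is bounded and $d>2$, then $E\xi_1=O(n^{-1/d})$ and $|\operatorname{COV}(\xi_1,\xi_2)|=O(n^{-1-1/d})$. In particular, (3.5) holds.*

A proof is given in Section A.2.

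The next theorem uses two added conditions. Assumption A.3 says that a convex body cuts $\mathcal D$ out of $\Psi$, and that the range of inefficiency shrinks linearly at the edge of $\mathcal D^*$. Assumption A.4 says that the frontier curves quadratically in every direction except that of scale.

**Theorem 3.2.** *Let $d>2$, and let the basic assumptions and the edge condition A.3 hold. Then $E\xi_1^2=O(n^{-4/d})$, which implies (3.4). If the curvature condition A.4 also holds, then (3.3) holds with $0<D_1<\infty$.*

A proof is given in Section A.3.

### 3.3 Counterexamples

**Theorem 3.3.** *Each of the following occurs in some model satisfying the basic assumptions.*

*(i) With $p=1$ and $q=2$, $\operatorname{VAR}(\xi_1)\ge cn^{-2/3}$ for large $n$. Thus (3.4) fails.*

*(ii) With $p=1$ and $q=2$, $E\xi_1-D_1n^{-2/3}$ has exact order $n^{-3/4}$ for some $D_1$. Thus (3.3) fails.*

*(iii) With $p=q=1$ and $\mathcal D$ unbounded, $E\xi_1\ge cn^{-5/6}$ for large $n$. Thus (3.2) fails.*

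*In (i) and (ii), $\mathcal D$ is bounded, $f$ is uniform and Assumption A.4 holds.*

A proof is given in Section A.4.

## 4 Summary and Conclusions

The faster rate of the VRS-DEA estimator under CRS follows from the volume of a single box. Moments at the sample points also depend on the edge of the support, where large errors occur with small probability. Localization at interior points, as used in KSW, does not control these errors.

The added assumptions are sufficient, and I do not claim that they are the weakest possible. I have not settled whether (3.5) needs a bounded support, whether (3.3) needs Assumption A.4, or whether the leading term of (3.3) is correct for every bounded support. The counterexamples concern the stated orders. They do not show that the tests proposed in KSW are invalid.

## Appendix A: Technical Details

### A.1: Additional Assumptions

The next two assumptions collect the remaining conditions used by KSW.

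**Assumption A.1.** *$\mathcal D\subset\Psi$. On $\mathcal D$, $f$ is $C^1$, and $\theta$ is $C^3$ with values in $(0,1]$. The set $\mathcal D^*$ is a compact subset of $\mathcal D$ on which $f>0$.*

**Assumption A.2.** *$\mathcal D$ is connected, and the first output $y^1$ is positive on $\mathcal D$. If two points of $\mathcal D$ have different values of $(x/\|x\|,y/\|y\|)$, then the open segment between them lies in the interior of $\mathcal D$.*

When $d>2$, such pairs are dense in $\mathcal D\times\mathcal D$, so the closed set $\mathcal D$ is convex. When $d=2$, $\Psi=\{x\ge ay\ge0\}$ for some $a>0$. In both cases $\widehat\theta\ge\theta$ on $\mathcal D$. By compactness, $f$ is bounded away from zero at the points of $\mathcal D$ near $\mathcal D^*$.

The following conditions are not in KSW. For $z\in\mathcal D^*$ let $H(z)=\sup\{t\mid z_t\in\mathcal D\}$.

**Assumption A.3.** *(a) $\mathcal D=\Psi\cap\mathcal B$, where $\mathcal B\subset\mathbb R^d_+$ is compact and convex, and $\theta$ is $C^3$ on $\mathcal B$. (b) With $\rho(z)=\operatorname{dist}(z,\partial\mathcal B)$, there is $C$ such that $H\le C\rho$ on $\mathcal D^*$.*

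**Assumption A.4.** *There is $c>0$ such that $-\nabla\theta(z)'w\ge c\operatorname{dist}(w,\mathbb Rz)^2$ for all $z\in\mathcal D^*$ and $w\in\mathcal D$.*

Section A.4 gives a model satisfying all of the assumptions.

Below, $n$ is large and $|\cdot|$ applied to a set denotes volume. The positive constants $c,C$ may change from line to line. They depend only on the model and, in Theorem 3.1(i), on the fixed point. The notation $a\asymp b$ means $cb\le a\le Cb$.

Beyond textbook facts, two results are used.

- (Efron and Stein, 1981.) Let $M_k$ be a bounded symmetric function of $Z_1,\dots,Z_k$, and $M_{k-1}$ a bounded function of $Z_1,\dots,Z_{k-1}$. Then $\operatorname{VAR}(M_k)\le kE(M_k-M_{k-1})^2$.
- (Barbour and Hall, 1984.) The total variation distance between the Binomial$(n,\alpha)$ and Poisson$(n\alpha)$ laws is at most $\alpha$. Hence the observations in a set of probability $\alpha$ can be coupled with a Poisson process of intensity $nf$ on that set, with failure probability at most $\alpha$.

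### A.2: Proof of Theorem 3.1

Let $\pi_n(m)=P(m\notin\widehat\Psi_n)$. Note that $\pi_n(z_t)$ is nonincreasing in $t$.

**Lemma A.1.** *Let $R$ be a parallelepiped with center $m$ on which $f\ge a$. Except with probability $2^d\exp(-2^{-d}an|R|)$ at most, $m$ is in the convex hull of the observations in $R$.*

*Proof.* Cut $R$ at $m$ into $2^d$ congruent orthants. The stated quantity bounds the probability that one of them is empty. Every closed half-space containing $m$ contains a whole orthant. So if none is empty, no hyperplane strictly separates $m$ from the observations in $R$. ∎

Call a closed ball in $\mathbb R^d_+$ *regular* if $\theta$ is $C^3$ on it and its feasible points lie in $\mathcal D$.

**Lemma A.2.** *Let $m\in\mathcal D$ be the center of a regular ball of radius $\rho$, and let $0<t\le\min\{1-\theta(m),\rho\}$. Then $\mathcal D$ contains a box with center $m$ and volume at least $c\rho t\min(\sqrt t,\rho)^{d-2}$, on which $|\theta-\theta(m)|\le t$. Here $c$ depends only on $d$ and on bounds for the derivatives of $\theta$ on the ball.*

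*Proof.* Homogeneity shows that $\nabla\theta(m)$ is nonzero and orthogonal to $m$. Take the rectangular box with half-sides $c\rho$ along $m$, $ct$ along $\nabla\theta(m)$, and $c\min(\sqrt t,\rho)$ in the other $d-2$ directions. Its points have the form $rm+e$, with $r\ge1/2$ and $|\nabla\theta(m)'e|+\|e\|^2\le Cct$. Since $\theta(rm+e)=\theta(m+e/r)$, Taylor's formula gives $|\theta-\theta(m)|\le t$ when $c$ is small. The box is therefore feasible, and so lies in $\mathcal D$. ∎

Suppose $z\in\mathcal D^*$ is the center of a regular ball of radius $\rho$. For $t\le c\rho$, apply the two lemmas at $m=z_t$, with $\rho/2$ and $t/2$ in place of $\rho$ and $t$. The box is near $\mathcal D^*$, so $f\ge c$ on it. Hence
$$\pi_n(z_t)\le2^d\exp\big\{-cn\rho t\min(\sqrt t,\rho)^{d-2}\big\}.\tag{A.1}$$
By monotonicity, (A.1) extends to $t\le C\rho$ for any fixed $C$, with a smaller $c$.

**Part (i).** Take a ball about $z^*$ so small that dividing inputs by $\theta(z)$ maps it into the interior of $\mathcal D$. Each feasible point of the ball lies between its image and its frontier projection, so the ball is regular. If $(z^*)_t\in\widehat\Psi_n$, then $\widehat\theta(z)\le(1+t)\theta(z)$. Now use (A.1) with $t\le\rho^2$.

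**Part (ii).** Put $\tau_i=1/\theta(Z_i)-1$ and let $t$ be small. Let $I$ be the interval spanned by $\{Y_j\mid j\ne1,\ \tau_j\le t\}$. If $\xi_1>t$, then $\tau_1>t$ and $Y_1\notin I$.

The density of $(Y_1,\tau_1)$ is bounded and has bounded support. It is at least $c$ when $0\le\tau\le t$ and $y$ is in the support of $Y_1$. Since $I$ is independent of $Z_1$,
$$P(\xi_1>t)\le\frac Ct\,P(\tau_1\le t,\ Y_1\notin I)\le\frac{2C}{nt}.$$
The last step is by symmetry: among the observations with $\tau_j\le t$, at most two have extreme output. Integrating over $t\ge1/n$ and using $\xi_1\le1$ gives (3.2).

**Part (iii).** Here $\mathcal D$ is a convex body. Let $\Lambda\subset\mathbb R^{d+1}$ be the cone of affine functions that are nonnegative on $\mathcal D$, identified with their coefficient vectors. For $m$ in the interior of $\mathcal D$ put
$$\varphi(m)=\int_\Lambda e^{-\ell(m)}\,d\ell .$$

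**Lemma A.3.** *$\varphi(m)\le C\operatorname{dist}(m,\partial\mathcal D)^{-d}$ and $\pi_k(m)\le2^d\exp\{-ck/\varphi(m)\}$.*

*Proof.* Let $\mathcal P=\{\eta\mid 1+\eta'(w-m)\ge0\text{ for all }w\in\mathcal D\}$. Writing $\ell(w)=s\{1+\eta'(w-m)\}$ gives $\varphi(m)=d!\,|\mathcal P|$. The first claim follows because $\|\eta\|\le1/\operatorname{dist}(m,\partial\mathcal D)$ on $\mathcal P$.

Choose $\eta_1,\dots,\eta_d\in\mathcal P$ with the largest absolute determinant. That determinant is at most $d!\,|\mathcal P|$, since $\mathcal P$ contains the simplex they span with $0$. By Cramer's rule, every $\eta\in\mathcal P$ has coordinates in $[-1,1]$ in this basis. By separation, the parallelepiped
$$\{w\mid |\eta_j'(w-m)|\le1/d,\ j=1,\dots,d\}$$
therefore lies in $\mathcal D$. Its volume is at least $c/\varphi(m)$.

Shrink it toward $m^*$ by a fixed factor, small enough that $f\ge c$ on the result. The new center has the same outputs as $m$ and no larger inputs. Apply Lemma A.1. ∎

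**Lemma A.4** (Hilbert's inequality). *The operator $\mathcal Hg(w)=\int_{\mathcal D}\varphi\big(\tfrac{a+w}2\big)g(a)\,da$ is bounded on $L^2(\mathcal D)$.*

*Proof.* We have $\mathcal H=\mathcal L^*\mathcal L$, where $\mathcal Lg(\ell)=\int e^{-\ell(a)/2}g(a)\,da$ for $\ell\in\Lambda$. It suffices to bound $\mathcal L$ on smooth $g\ge0$ compactly supported in the interior of $\mathcal D$.

Fix a smooth nonzero $\chi\ge0$ supported in $[\frac14,\frac12]$. Define $G(s,sa)=\chi(s)g(a)$ on $\mathbb R^{d+1}$, and let $F(\zeta)=\int e^{-\zeta'\omega}G(\omega)\,d\omega$. Then $\|G\|_2\le C\|g\|_2$, and $\mathcal Lg\le CF$ on $\Lambda$.

For nonzero $\ell\in\Lambda$, the function $s\mapsto F(s\ell)$ is entire. Integration by parts shows that it decays faster than any power of $|s|$ on $\operatorname{Re}s\ge0$. Cauchy's theorem gives
$$\int_0^\infty F(s\ell)^2s^d\,ds=i^{d+1}\int_0^\infty F(is\ell)^2s^d\,ds.$$
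Integrate over unit vectors $\ell\in\Lambda$ and apply Plancherel's identity:
$$\int_\Lambda F(\ell)^2d\ell\le\int_\Lambda|F(i\ell)|^2d\ell\le(2\pi)^{d+1}\|G\|_2^2.\qquad∎$$

Let $\widehat\Psi_{-i}$ be the estimator computed without $Z_i$. Suppose a convex combination of the observations dominates $(sX_i,Y_i)$, where $s<1$. Its weight on $Z_i$ is less than one, and it still dominates after that weight is removed and the others are renormalized. Therefore
$$\xi_i=\int_0^1\mathbf 1\{(sX_i,Y_i)\in\mathcal D\setminus\widehat\Psi_{-i}\}\,ds.\tag{A.2}$$

Let $V_i=(U_iX_i,Y_i)$, where the $U_i$ are uniform on $[0,1]$ and independent of each other and of the data. The law $\nu$ of $V_i$ has a bounded density on $\mathcal D$, because $f\le C$ and $\theta\ge c$ there. Put
$$M_k=\nu(\mathcal D\setminus\widehat\Psi_k),\qquad\Delta_k=M_k-M_{k+1}.$$

By (A.2), $\operatorname{COV}(\xi_1,\xi_2)$ is the covariance of the indicators of $V_i\in\mathcal D\setminus\widehat\Psi_{-i}$, $i=1,2$. Omitting both $Z_1$ and $Z_2$ from the hull changes each indicator with probability $E\Delta_{n-2}$. The new indicators are independent given $Z_3,\dots,Z_n$, so their covariance is $\operatorname{VAR}(M_{n-2})$. The Efron–Stein inequality yields
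$$|\operatorname{COV}(\xi_1,\xi_2)|\le4E\Delta_{n-2}+nE\Delta_{n-3}^2.\tag{A.3}$$

Suppose $a\in\widehat\Psi_{k+1}\setminus\widehat\Psi_k$. Put $w=Z_{k+1}$ and $m=(a+w)/2$. Then $a=\omega w+(1-\omega)b$ for some $b\in\widehat\Psi_k$ and $\omega\in[0,1]$, up to a vector in $\mathcal C$. Equivalently, $a=\{2\omega m+(1-\omega)b\}/(1+\omega)$ up to such a vector. So $w$ and $m$ are also outside $\widehat\Psi_k$.

Let $g=\pi_k^{1/4}$ on $\mathcal D$. The probability that up to four given points are all outside $\widehat\Psi_k$ is at most the product of their values of $g$. Lemma A.3 gives $g\le C\varphi/k$, which we use at the midpoints. By Lemma A.4,
$$E\Delta_k\le C\iint g(a)g(w)g\big(\tfrac{a+w}2\big)\,da\,dw\le\frac Ck\|g\|_2^2,$$
$$E\Delta_k^2\le C\int\Big[\int g(a)g\big(\tfrac{a+w}2\big)\,da\Big]^2dw\le\frac C{k^2}\|g\|_2^2.$$

The points of $\mathcal D$ within distance $s$ of its boundary have volume $O(s)$. Lemma A.3 therefore gives $\|g\|_2^2\le Ck^{-1/d}$, and (A.3) proves the covariance bound. Finally, $E\xi_1=EM_{n-1}$ and $EM_k\le C\|g\|_2^2$. ∎

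### A.3: Proof of Theorem 3.2

Let $\sigma$ be surface measure on $\mathcal D^*$. The map $(z,\tau)\mapsto z_\tau$ is Lipschitz on bounded sets, so $(Z_1^*,\,1/\theta(Z_1)-1)$ has a bounded density $\psi(z,\tau)$ with respect to $d\sigma\,d\tau$. Define
$$\kappa(z,t)=\int_t^\infty\frac{\psi(z,\tau)}{1+\tau}\,d\tau,\qquad B_n(z)=\int_0^\infty\kappa(z,t)\pi_n(z_t)\,dt.$$
The weight $\kappa$ is uniformly Lipschitz in $t$, is at most $CH(z)$, and vanishes for $t\ge H(z)$. Substitute $s=\theta(Z_1)(1+t)$ in (A.2). The resulting indicator is nonincreasing in $t$, so
$$E\xi_1=\int B_{n-1}\,d\sigma,\qquad E\xi_1^2\le2\iint t\,\kappa(z,t)\pi_{n-1}(z_t)\,dt\,d\sigma.\tag{A.4}$$

Under Assumption A.3(a), every ball in $\mathcal B$ is regular. Thus (A.1) holds uniformly on $\mathcal D^*$ with $\rho=\rho(z)$, and $c\rho\le H\le C$. The next lemma does not use A.3(b).

**Lemma A.5.** *Let $d>2$, and let the basic assumptions, A.3(a) and A.4 hold. There are constants $K\ge1$ and $c_0>0$ with the following property. For each $z\in\mathcal D^*$ with $\rho>0$, the limit $D(z)=\lim n^{2/d}B_n(z)$ exists and satisfies $c\kappa(z,0)\le D(z)\le CH\rho^{-2/d}$. Moreover, with $T=\{K\log n/(n\rho)\}^{2/d}$,*
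$$|B_n(z)-D(z)n^{-2/d}|\le CHT^{3/2}/\rho\qquad\text{whenever }T\le c_0\rho^2.$$

*Proof.* Fix $z=(x,y)$ and assume $T\le c_0\rho^2$. The constant $c_0$ is taken small and $K$ large.

*Coordinates.* Let $v=(x,0)$. Homogeneity gives $\nabla\theta(z)'z=0$ and $\nabla\theta(z)'v=-1$. Give $w$ the coordinates $(r,u,h)$ defined by
$$w=rz+u+hv,\qquad u\perp z,\quad u\perp\nabla\theta(z).$$
Then $h=-\nabla\theta(z)'w$ and $z_t=(1,0,t)$. By Assumption A.4, $h\ge0$ and $\|u\|\le C\sqrt h$ on $\mathcal D$.

Let $W=\{w\in\mathcal D\mid h\le3T\}$. On $W$ we have $r\asymp1$, since $y^1\asymp1$ on $\mathcal D$. Put $Q(u)=\frac12u'\nabla^2\theta(z)u$. Whenever $r\asymp1$, $\|u\|=O(\sqrt h)$ and $h=O(T)$, expanding $\theta(w)=\theta(w/r)$ about $z$ gives
$$r\{1-\theta(w)\}=h-Q(u)/r+O(h^{3/2}).\tag{A.5}$$
The set $W$ is near $\mathcal D^*$, so $f\ge c$ on it.

*Step 1: only observations in $W$ matter.* Let $L$ be their convex hull, and fix $t\in[0,T]$. We show that
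$$P(z_t\in\widehat\Psi_n\setminus L)\le C/n.\tag{A.6}$$

Given $w\in\mathcal D\setminus W$, let $(r,u,2T)$ be the point at height $2T$ on the segment from $z_t$ to $w$. Let $m$ be the midpoint of this point and $z_t$. Applying (A.5) first to $(r,u,2T)$, which is feasible, and then to $m$ gives
$$\frac{1+r}2\{1-\theta(m)\}\ge T-\frac{Q(u)}{2(1+r)}-CT^{3/2}\ge\frac T{1+r}-CT^{3/2}\ge cT.$$
By convexity of $\mathcal B$, $\rho(m)\ge\rho/4$. Lemma A.2 now gives a box in $\mathcal D$ with center $m$ and volume at least $c\rho T^{d/2}=cK\log n/n$. The box is symmetric about $m$ and $h\ge0$ on it, so $h\le2h(m)\le3T$ on it. It therefore lies in $W$. For large $K$, Lemma A.1 shows that the open segment from $z_t$ to $w$ meets $L$, except with probability $O(n^{-2})$.

Apply this to each observation outside $W$, conditioning on it and using the other $n-1$. Apply it also to $w=z_t+\frac\rho2e$ for each of the $d$ signed coordinate vectors $e$ generating $\mathcal C$. These points are in $\Psi\cap\mathcal B=\mathcal D$. Their distance from $\mathbb Rz$ is at least $c\rho$, because $\|x\|\asymp\|y\|\asymp1$. So they have $h\ge c\rho^2>3T$ by Assumption A.4.

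Except with probability $C/n$, every $Z_i-z_t$ and every $e$ is thus a positive multiple of a vector in $L-z_t$. If $z_t\in\widehat\Psi_n$, then a nontrivial nonnegative combination of these vectors is zero, and so $z_t\in L$. This proves (A.6).

*Step 2: changing the sample size.* Let $n/2\le n'\le2n$. Put $\lambda=(n/n')^{1/d}$ and $\delta=C_1\sqrt T/\rho$. Here $C_1$ is large but is fixed before $c_0$, so $\delta$ is small. Define
$$A(r,u,h)=\big(\delta+(1-\delta)r,\ (1-\delta)\lambda u,\ \lambda^2h\big).$$
This affine map sends $z_t$ to $z_{\lambda^2t}$ and has determinant $(1-\delta)^{d-1}n/n'$.

It also maps $W$ into $\mathcal D$. First, $\|Aw-(1-\delta)w-\delta z\|\le C\sqrt T\le\delta\rho$, so $Aw\in\mathcal B$ by convexity. Second, (A.5) gives $Q(u)/r\le h+Ch^{3/2}$ on $W$, and the first coordinate $\tilde r$ of $Aw$ is at least $(1-\delta)r$. Using (A.5) again,
$$\tilde r\{1-\theta(Aw)\}\ge\lambda^2h(\delta-C\sqrt h)\ge0,$$
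so $Aw\in\Psi$. Since $\|Aw-w\|\le C\delta$, we also have $f(w)\le(1+C\delta)f(Aw)$.

Replace the sample of size $n$ on $W$, and the sample of size $n'$ on $AW$, by Poisson processes. Both sets have probability $O(T)$, so this changes probabilities by $O(T)$. The image under $A$ of the first process has intensity at most $(1+C\delta)n'f$. After each of its points is deleted independently with probability $C\delta$, it can be embedded in the second process.

By Carathéodory's theorem, a point of a convex hull is in the hull of at most $d+1$ of the generating points. The deletion therefore uncovers it with probability at most $(d+1)C\delta$. Together with (A.6), this gives
$$\pi_{n'}(z_{\lambda^2t})\le\pi_n(z_t)+C\delta,\qquad0\le t\le T.$$

*Step 3: summing.* For $t>T$, (A.1) and monotonicity give $\pi_{n'}(z_{\lambda^2t})\le Cn^{-2}$. Substitute $\lambda^2t$ for $t$ in the definition of $B_{n'}$. The properties of $\kappa$ and the bound $H\ge c\rho$ give
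$$B_{n'}\le\lambda^2B_n+C(H\delta T+T^2+Hn^{-2})\le\lambda^2B_n+CHT^{3/2}/\rho.$$
Since $T$ decreases with $n$, the roles of $n$ and $n'$ may be exchanged when $n\le n'\le2n$. For such $n'$,
$$|n'^{2/d}B_{n'}-n^{2/d}B_n|\le Cn^{2/d}HT^{3/2}/\rho.$$
As a function of $n$, the right side is proportional to $n^{-1/d}(\log n)^{3/d}$. Its sum along $n,2n,4n,\dots$ is at most a constant times the first term. This proves that the limit exists and gives the error bound.

The upper bound on $D(z)$ follows by integrating (A.1). For the lower bound, note that $|\mathcal D\cap\{h\le t\}|\le Ct^{d/2}$. If this set contains no observation, then $z_t\notin L$. By (A.6), $\pi_n(z_t)\ge1/2$ for $t\le cn^{-2/d}$. Hence $D(z)\ge c\kappa(z,0)$. ∎

It remains to integrate over $\mathcal D^*$, using A.3(b). First,
$$\sigma\{\rho\le s\}\le Cs.\tag{A.7}$$
To see this, fix an interior point $o$ of $\mathcal D$ and put $\Phi_s(w)=((1-s)w+so)^*$ for $w\in\mathcal D$. A ball of radius $cs$ about $(1-s)w+so$ lies in $\mathcal D$. So $H\ge cs$, and hence $\rho\ge cs$, on the image of $\Phi_s$. The map $\Phi_s-\Phi_0$ is $Cs$-Lipschitz, and $\Phi_0$ is the identity on $\mathcal D^*$. For small $s$ it follows that $\sigma(\Phi_s\mathcal D^*)\ge(1-Cs)^{d-1}\sigma(\mathcal D^*)$, which proves (A.7).

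Each function of $\rho$ below varies by a bounded factor on dyadic intervals. By (A.7), its integral against $d\sigma$ is at most $C$ times its integral against $d\rho$ over a bounded interval.

Put
$$S=(n\rho)^{-2/d}+\min\{\rho,\ (n\rho^{d-1})^{-1}\}.$$
Since $H\le C\rho$, (A.1) gives $\int_0^Ht^{k-1}\pi_n(z_t)\,dt\le CS^k$ for $k=1,2$. By (A.4),
$$E\xi_1^2\le C\int_0^C\rho S^2\,d\rho=O(n^{-4/d}),$$
as is seen by splitting the integral at $\rho=n^{-1/d}$. Assumption A.4 has not been used for this bound.

For the bias, let $\varepsilon=(K\log n/n)^{1/d}$, so that $T=\varepsilon^2\rho^{-2/d}$. Both $B_n$ and $Dn^{-2/d}$ are at most $C\rho S$. This is $O(\varepsilon^2)$ when $\rho\le\varepsilon$. When $\rho>\varepsilon$,
$$|B_n-Dn^{-2/d}|\le C(T^{3/2}+n^{-1}\rho^{2-d})\le C\varepsilon^3/\rho.$$
The first inequality comes from Lemma A.5 if $T\le c_0\rho^2$. Otherwise it follows from $\rho\le C\sqrt T$ and $\rho S\le\rho T+n^{-1}\rho^{2-d}$. Integration gives
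$$\int B_n\,d\sigma=D_1n^{-2/d}+O(\varepsilon^3\log n),\qquad D_1=\int D\,d\sigma.$$
The function $D$ is bounded, and $D_1\ge c\int\kappa(z,0)\,d\sigma=cE\theta(Z_1)>0$. Replacing $n$ by $n-1$ changes the main term by $O(n^{-1-2/d})$. Thus (A.4) gives (3.3). ∎

### A.4: Proof of Theorem 3.3

For parts (i) and (ii), let $\Psi=\{(x,y)\in\mathbb R^3_+\mid x\ge\|y\|\}$, so that $\theta=\|y\|/x$. Put $\gamma(y)=1-\|y-(2,2)\|^2$. Let $f$ be uniform on
$$\mathcal D=\{(x,y)\mid\gamma(y)\ge0,\ \|y\|\le x\le U(y)\},$$
where $U$ is continuous and strictly concave, and exceeds $\|y\|$ inside the disc $\{\gamma\ge0\}$. On this disc $1.8<\|y\|<4$.

If two points of $\mathcal D$ have nonparallel outputs, all three defining inequalities are strict on the open segment between them. So the basic assumptions hold. Assumption A.4 also holds: for a unit vector $e\ge0$, we have on $\mathcal D$
$$x-e'y\ge\|y\|-e'y\ge c\|y-(e'y)e\|^2.$$
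Assumption A.3(a) holds with $\mathcal B=\{\gamma\ge0,\ 1\le x\le U\}$. The choice $U=\|y\|+\gamma$ satisfies A.3(b) as well, and so gives a model covered by Theorem 3.2. The two choices below do not.

Suppose that $e=Y_1-(2,2)\ge0$ and $\gamma(Y_1)\le s$, with $s$ small. The cap of the disc where $e'y\ge e'Y_1$ has area $O(s^{3/2})$, and $\gamma\le s$ on it. If it contains no other $Y_j$, then the output constraint forces all the weight onto $Z_1$. In that case
$$\xi_1=1-\theta(Z_1).\tag{A.8}$$

**Part (i).** Take $U=8+\gamma$ and $s=n^{-2/3}$. With probability at least $cs$, $Y_1$ is as above and $X_1\ge6$. The cap has probability $O(1/n)$, so with conditional probability at least $c$ it contains no other $Y_j$. By (A.8),
$$P(\xi_1\ge1/3)\ge cn^{-2/3}.$$
Since $E\xi_1\to0$ by Theorem 3.1(iii), $\operatorname{VAR}(\xi_1)\ge cn^{-2/3}$. Claim (3.4) would give $O(n^{-1}\log n)$.

**Part (ii).** Take $U=\|y\|+10\gamma^{1/10}$. This is strictly concave, because the Hessians of the two terms are at most $I$ and $-2I$ respectively. Here $\rho\asymp\gamma$ and $H\asymp\gamma^{1/10}$, and $\sigma$ is proportional to area in $y$.

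Split $\mathcal D^*$ at $\gamma=s_1=n^{-1/4}\log n$. Lemma A.5 gives
$$\int_{\gamma\ge s_1}|B_n-Dn^{-2/3}|\,d\sigma+n^{-2/3}\int_{\gamma<s_1}D\,d\sigma=O(n^{-31/40}\log n)=o(n^{-3/4}).$$
With $D_1=\int D\,d\sigma$, it remains to show that $\int_{\gamma<s_1}B_n\,d\sigma\asymp n^{-3/4}$.

For the lower bound take $s=n^{-5/8}$. With probability at least $cs^{11/10}$, we have $e\ge0$, $s/2\le\gamma(Y_1)\le s$, and $X_1$ in the upper half of its range. The cap has probability $O(s^{8/5})=O(1/n)$. By (A.8), these observations contribute at least $cs^{11/10}s^{1/10}=cn^{-3/4}$.

For the upper bound let $z=(\|y_0\|,y_0)$, with $\gamma=\gamma(y_0)<s_1$, and let $\gamma^2\le t\le H/2$. Let $y$ range over the rectangle about $y_0$ with half-sides $c\gamma$ along the radius of the disc and $c\sqrt{\min(t,\gamma)}$ across it. Let $x$ range within $t/2$ of $y_0'y/\|y_0\|+t\|y_0\|$. This is a parallelepiped with center $z_t$. For small $c$, its points satisfy $\gamma(y)\ge\gamma/2$ and $0\le x-\|y\|\le7\gamma^{1/10}$, so it lies in $\mathcal D$. Lemma A.1 and monotonicity give
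$$B_n(z)\le C\gamma^{1/10}\Big[\gamma^2+(n\gamma)^{-2/3}+\min\{\gamma^{1/10},(n\gamma^{3/2})^{-1}\}\Big].$$
The integral of this bound over $\gamma<s_1$ is $O(n^{-3/4})$. The remainder therefore has exact order $n^{-3/4}$, whereas (3.3) would give $O(n^{-1}(\log n)^2)$.

**Part (iii).** Let $\Psi=\{x\ge y\ge0\}$ and $\mathcal D=\{1\le y\le2,\ x\ge y\}$. Let $f$ be proportional to $x\exp\{-x^3(y-1)\}$, which is smooth, positive and integrable on $\mathcal D$. The basic assumptions hold.

Put $s=n^{-1/2}$. Since $P(X_j\le1+2s)=O(1/n)$, with probability at least $c$ we have $X_j>1+2s$ for all $j\ne1$. Independently, with probability at least $cs^{1/3}$, we have $Y_1\le1+s$ and $s^{-1/3}\le X_1\le2s^{-1/3}$. When both events occur, $\xi_1\ge s/X_1\ge s^{4/3}/2$. Hence $E\xi_1\ge cs^{5/3}=cn^{-5/6}$. ∎
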